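# Kernel-Independent Batch Initialization for Black-box Optimization with Optimal Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization has to choose its first batch of queries before it has any data from which to learn a kernel. We show that, for periodic shift-invariant kernels, this ignorance costs only a constant factor. We construct one random sequence of points, a union of rank-1 progressions, with the following property. For every dimension, every continuous shift-invariant kernel on the torus and every noise level, with probability $0.99$, its first $O(n/\varepsilon)$ points have maximum posterior variance within a factor $1+\varepsilon$ of the best $n$-point design for that kernel. The hidden constant is absolute. Consequently, one batch of $O(n)$ points attains, up to a factor of five, the worst-case simple regret of the best deterministic sequential algorithm with $n$ queries. On the cube, a cosine transform of the same sequence preserves every polynomial or faster error rate, for a class of kernels containing all sums and products of Matérn and squared exponential kernels. We also prove that no fixed design has the periodic guarantee, and that independent sampling, Latin hypercubes and scrambled nets need $\Omega(n\log n)$ points for it.

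## 1. Introduction

Bayesian optimization (BO) is a standard tool for maximizing functions that are expensive to evaluate, such as the validation accuracy of a learning algorithm (Snoek et al., 2012). It models the objective with a kernel and uses the model to choose queries. Most of its theory takes the kernel as given (Srinivas et al., 2010; Iwazaki, 2025).

In practice the kernel is fitted to an initial batch of evaluations. This batch must be placed without knowing how smooth the objective is, which variables matter, how they interact, or how noisy the observations are.

Lyu, Yuan and Tsang (2019) called this the problem of *robust initialization*. They bounded the worst-case regret of a batch by its covering radius, and searched for rank-1 lattices that fill space well. Their work leaves open the question behind that criterion:

*Can a design that ignores the kernel be as good as the best design made for that kernel, whatever the kernel turns out to be?*

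Known designs that are optimal up to constants for general kernels are computed from the kernel. Independent random points need no kernel, but lose a logarithmic factor. We show that, for periodic shift-invariant kernels, neither drawback is necessary. The design is

$$x_t=t\,\alpha_{v(t)} \bmod 1,\qquad t=1,2,\dots,\tag{1}$$

where $2^{v(t)}$ is the largest power of two dividing $t$, and $\alpha_0,\alpha_1,\dots$ are independent uniform vectors in $[0,1)^d$. Since $v$ is known as the ruler function, we call (1) the *ruler design*.

The paper makes four contributions.

- For every shift-invariant kernel on the torus and every noise level, the ruler design matches the optimal maximum posterior variance within $1+\varepsilon$, using $O(1/\varepsilon)$ times as many points (Theorem 1). No smoothness or spectral decay rate is assumed, and no constant depends on the dimension.
- One batch of this design is minimax optimal for simple regret, up to absolute constants in budget and regret. The comparison is with all deterministic sequential algorithms that know the kernel (Theorem 3).
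- A cosine transform of the design preserves optimal rates for the usual non-periodic kernels on the cube (Theorem 4).
- Both features of the design are needed. Fixed designs fail by an unbounded factor, and random designs with a joint density lose a logarithmic factor (Theorem 5).

## 2. Related Work

Bull (2011) determined the minimax simple regret of noise-free BO with Matérn kernels. Lyu et al. (2019) proved deterministic regret bounds for sequential and batch algorithms. Iwazaki (2025) sharpened their noise-free sequential bounds, and Takeno and Iwazaki (2026) improved the analysis of parallel algorithms. It is classical that adaptivity helps little in worst-case optimization over a convex symmetric class (Novak, 1988). The non-adaptive design in that result, however, depends on the class.

Optimal designs for a *known* kernel have recently become well understood. Krieg et al. (2025) obtained optimal uniform-norm recovery with constant oversampling under spectral assumptions. Neumayer and Ullrich (2026) removed these assumptions by maximizing a kernel determinant, and Neumayer et al. (2026) analyzed greedy designs.

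Among kernel-independent designs, independent sampling is optimal up to logarithmic factors under suitable assumptions (Pozharska and Ullrich, 2022; Salgia et al., 2024). The work closest to ours in aim is that of Avron et al. (2019). They give one sampling distribution for all stationary kernels on an interval. It achieves an $L_2$ guarantee with $O(s\log^2s)$ samples, where $s$ is the statistical dimension. Optimization requires the uniform norm, in which the logarithmic loss of independent sampling cannot be removed (Theorem 5).

**Limitations of the covering radius:** The covering radius of $N$ points is at least of order $N^{-1/d}$, so bounds based on it cannot exploit additive, product or strongly anisotropic structure. This also applies to the quasi-uniform lattices of Sakai and Goda (2026). Moreover, a single rank-1 lattice cannot attain the optimal approximation rate for mixed smoothness (Byrenheid et al., 2017).

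**Relationship to multiple rank-1 lattices:** The work closest to ours in technique is that of Kämmerer (2019a,b). For a given set of $m$ frequencies, he uses $O(\log m)$ lattices, each of size $O(m)$ under a mild condition on the set. The uniform error is within a factor $O(\log m)$ of the truncation error. Cai and Goda (2026) and Du and Dick (2026) obtain nearly optimal rates in Korobov spaces by related constructions. We remove both logarithms, allow noise and arbitrary frequencies, and use a design that does not depend on the frequencies.

We borrow from this line of work the idea of recovering a frequency from a lattice on which it is isolated. Passing the unresolved items to geometrically smaller tables is an idea from multilevel hashing (Broder and Karlin, 1990) and the sparse Fourier transform (Hassanieh et al., 2012). The latter also uses filtered random progressions. The new ingredient here is a weighted elimination whose total error amplification over all levels is $1+O(m/N)$ in mean square. Cosine transforms of designs appear in Dette and Pepelyshev (2010) and Potts and Volkmer (2015).

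## 3. Notations and Symbols

Write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $e_\nu(x)=\exp(2\pi \mathrm i\,\nu\cdot x)$ for $\nu\in\mathbb Z^d$. For finite $\Lambda\subset\mathbb Z^d$, let $\mathcal T(\Lambda)=\operatorname{span}\{e_\nu:\nu\in\Lambda\}$. The Wiener norm $\|h\|_W=\sum_\nu|\hat h(\nu)|$ dominates $\|h\|_\infty$.

Kernels are real, continuous and positive semidefinite. The reproducing kernel Hilbert space (RKHS) of $k$ is $\mathcal H_k$, with norm $\|\cdot\|_k$, and we complexify it when convenient. We write $k\preceq k'$ if $k'-k$ is positive semidefinite. The letter $C$ denotes absolute constants, and $C_d$ denotes constants that depend only on $d$.

## 4. Background and Problem Setup

The domain $\mathcal X$ is $\mathbb T^d$ or $[-1,1]^d$. A query $x_t$ returns

$$y_t=f(x_t)+\sigma g_t,\qquad \|f\|_k^2+\sum_tg_t^2\le B^2.\tag{2}$$

**Noise-Free Setting:** This is the case $\sigma=0$.

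**Perturbation Setting:** For $\sigma>0$, the numbers $g_t$ are arbitrary subject to (2). For distinct queries, this is the model of Lyu et al. (2019), in which the perturbation lies in the RKHS of a white-noise kernel.

For a design $X=(x_1,\dots,x_n)$, define

$$s_X^2(x)=\min_{w\in\mathbb R^n}\Big\{\Big\|k(x,\cdot)-\sum_tw_tk(x_t,\cdot)\Big\|_k^2+\sigma^2\|w\|^2\Big\}.\tag{3}$$

This is the Gaussian process posterior variance with noise variance $\sigma^2$. Allowing complex $w$ does not change the minimum. It does not increase when points are added, and it is monotone in the kernel with respect to $\preceq$.

The posterior mean is $\hat f_X(x)=\sum_tw_ty_t$, where $w$ is the minimizer of least norm. Cauchy–Schwarz gives

$$|f(x)-\hat f_X(x)|\le B\,s_X(x).\tag{4}$$

Since (3) is a squared distance to a subspace of $\mathcal H_k\oplus\mathbb R^n$, we also have

$$s_X(x)=\max\big\{f(x):\ \|f\|_k^2+\|g\|^2\le1,\ \ f(x_t)+\sigma g_t=0\text{ for all }t\big\}.\tag{5}$$

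We use two benchmarks, both of which know $k$ and $\sigma$. The first is the optimal maximum variance

$$V_n(k,\sigma)=\inf_{X\in\mathcal X^n}\ \sup_{x\in\mathcal X}s_X^2(x).$$

The second is the minimax simple regret $r_n^*(k,\sigma,B)$. An algorithm makes $n$ queries, adaptively, and then outputs a point $\hat x$. Its simple regret is $\max f-f(\hat x)$. We take the worst case over (2), and then the infimum over deterministic algorithms.

## 5. Ruler Design Construction

**Algorithm 1** (Ruler design)

> **Input:** dimension $d$, batch size $N$.
> 1. Draw $\alpha_0,\dots,\alpha_{\lfloor\log_2N\rfloor}$ independently and uniformly from $\mathbb T^d$.
> 2. For $t=1,\dots,N$, set $x_t=t\alpha_{v(t)}\bmod1$.
>
> **Output:** $X_N=(x_1,\dots,x_N)$.

We call the points with $v(t)=j$ *level $j$*. They form an arithmetic progression with step $2^{j+1}\alpha_j$. About half of the points lie on level $0$, a quarter on level $1$, and so on. The construction takes $O(Nd)$ operations and involves no search. The batch can be enlarged without discarding any point.

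## 6. Robust Initialization on the Torus

Every shift-invariant kernel on $\mathbb T^d$ has the form

$$k(x,y)=\sum_{\nu\in\mathbb Z^d}p_\nu e_\nu(x-y),\qquad p_\nu=p_{-\nu}\ge0,\qquad\sum_\nu p_\nu<\infty.\tag{6}$$

We first bound the posterior variance and then the regret. Proofs are in the appendices.

### 6.1 Posterior Variance

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $d,n\ge1$, let $k$ be any kernel of the form (6), let $\sigma\ge0$, and let $\varepsilon,\eta\in(0,1)$. If $N\ge Cn/(\varepsilon\eta)$, then with probability at least $1-\eta$,*

$$\sup_{x\in\mathbb T^d}s_{X_N}^2(x)\le(1+\varepsilon)\,V_n(k,\sigma).$$

**Remark:** (1) The distribution of the design is the same for all kernels, but the event of success depends on the kernel. Theorem 5(a) shows that this is unavoidable.

(2) A union of $\lceil\log_2(1/\eta)\rceil$ independent copies, each with failure probability $1/2$, needs only $O(n\varepsilon^{-1}\log(2/\eta))$ points.

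(3) For $\sigma=0$, the proof bounds the variance by $1+\varepsilon$ times the sum of all but the $n$ largest $p_\nu$. This sum is the optimal squared uniform error even for $n$ arbitrary linear measurements (Cobos et al., 2016). For mixed smoothness $r>1/2$ in fixed dimension, we thus obtain the exact error order $N^{1/2-r}(\log N)^{(d-1)r}$.

Theorem 1 rests on the following lemma. A *sampling operator* into $\mathcal T(\Lambda)$ is a map $Ah=\sum_{t\le N}h(x_t)w_t$ with all $w_t\in\mathcal T(\Lambda)$.

**Lemma 2.** *Let $C_0=6000$, let $\Lambda\subset\mathbb Z^d$ have $m$ elements, and let $N\ge C_0m$. There is a sampling operator $A$ into $\mathcal T(\Lambda)$, depending on $X_N$ and $\Lambda$, such that:*

*(a) with probability at least $1-C_0m/N$, we have $Ae_\nu=e_\nu$ for all $\nu\in\Lambda$;*

*(b) for every $\xi\notin\Lambda$, we have $\mathbb E\|e_\xi-Ae_\xi\|_W^2\le1+C_0m/N$.*

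**Remark:** The Wiener norm controls all $x$ at once. No union bound over the domain is needed, which is why the dimension does not appear.

### 6.2 Simple Regret

**Algorithm 2** (One-batch optimization)

> 1. Query all points of $X_N$ in parallel.
> 2. Given $k$ and $\sigma$, output $\hat x\in\arg\max_x\hat f_{X_N}(x)$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $k$ be any kernel of the form (6), let $\sigma\ge0$, $n\ge1$ and $\eta\in(0,1)$, and let $N\ge Cn/\eta$. With probability at least $1-\eta$ over the design, Algorithm 2 satisfies*

$$\max f-f(\hat x)\le5\,r_n^*(k,\sigma,B)$$

*simultaneously for all $B$, $f$ and $g$ obeying (2).*

**Remark:** The kernel enters only after all evaluations have been made, and $B$ is not used. On the event of success the guarantee is deterministic, so the objective and the perturbation may be chosen after seeing the design. The benchmark may use $n$ rounds of feedback, whereas Algorithm 2 uses one.

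## 7. Robust Initialization on the Cube

Now let $\mathcal X=[-1,1]^d$. We use the design $\widetilde X_N=(\cos2\pi x_t)_{t\le N}$, with the cosine taken in each coordinate. With $\operatorname{sinc}z=\sin(z)/z$, consider the kernels

$$k(x,y)=\int_{[0,\infty)^d}\prod_{l=1}^d\operatorname{sinc}\big(b_l(x^{(l)}-y^{(l)})\big)\,d\Gamma(b),\tag{7}$$

where $\Gamma$ is a finite measure. Their spectral measures are the mixtures of uniform distributions on centered boxes.

Every symmetric unimodal density on the line is a mixture of centered uniform densities. Hence the class (7) contains the squared exponential kernels and is closed under products, as well as under sums and mixtures. It therefore contains the Matérn, rational quadratic and $\gamma$-exponential kernels with any coordinatewise lengthscales. It also contains their sums and products over any groups of coordinates.

**Theorem 4.** *Let $k$ be of the form (7), let $\sigma\ge0$, $n\ge1$ and $\eta\in(0,1)$, and let $N\ge C_dn/\eta$. With probability at least $1-\eta$,*

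$$\sup_{x\in[-1,1]^d}s_{\widetilde X_N}^2(x)\le C_d\,\overline V_n,\qquad\overline V_n:=\sum_{i\ge0}(i+1)^{d-1}V_{2^in}(k,\sigma).$$

*In particular, suppose that $V_n(k,\sigma)\le\omega(n)$ and $\omega(2n)\le\theta\,\omega(n)$ for all $n$, where $\theta<1$. Then the right side is at most $C_{d,\theta}\,\omega(n)$.*

**Remark:** (1) This is weaker than Theorem 1, since the constants depend on $d$ and $\overline V_n$ replaces $V_n$. The constant $C_d$ does not depend on smoothness, lengthscales or noise.

(2) For $\sigma=0$ we have $r_n^*\ge B\sqrt{V_{n+1}}$. To see this, answer every query with zero and apply (5) to the queries together with the output. So if deterministic algorithms achieve regret $B\sqrt{\omega(n)}$ for such a rate $\omega$, then by (4) one batch of $O_d(n/\eta)$ points achieves it up to a constant factor.

## 8. Comparison with Fixed and Space-Filling Designs

**Theorem 5.** *Let $\mathcal X=\mathbb T^d$.*

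*(a) For every finite design $X$ and every $\sigma>0$, there is a kernel (6) with $V_2(k,\sigma)\le\sigma^2$ and $\sup_xs_X^2(x)\ge1/2$.*

*(b) Let $N$ exceed an absolute constant. Let $X$ be a random $N$-point design whose first coordinates have a joint density on $\mathbb T^N$. Then there is a kernel (6) such that, for $\sigma=0$,*

$$\mathbb P\Big(\sup_xs_X^2(x)=1\Big)\ge0.99\qquad\text{and}\qquad V_n(k,0)\le\frac{5N}{n\log N}\quad\text{for all }n.$$

**Remark:** Part (a) applies to every fixed lattice and to every minimizer of the covering radius. Part (b) applies to independent sampling from a density, to jittered Latin hypercubes and to fully scrambled Sobol' nets. These designs need $N=\Omega(n\log n)$ points to come within a constant factor of $V_n$ for all kernels. The ruler design escapes because its points satisfy exact linear relations. The kernels in Theorem 5 are highly oscillatory, and the theorem makes no claim about a fixed Matérn kernel.

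## 9. Conclusion

For shift-invariant kernels on the torus, choosing the initial batch without knowing the kernel costs only an absolute constant factor in the budget. One explicit random sequence achieves this, for posterior variance and for worst-case simple regret. On the cube, the same sequence preserves optimal rates for the standard kernels. We have not optimized the constants or studied the design empirically. Whether $\overline V_n$ can be replaced by $V_n$ in Theorem 4 remains open.

## Appendix A. Proof of Lemma 2

Put $j_*=\lfloor\log_2N\rfloor$. We first attach a family of filters to each level.

**Lemma 6.** *Fix $0\le j\le j_*$. There are linear functionals $\ell_\nu$, $\nu\in\mathbb Z^d$, which depend only on $\alpha_j$ and use only function values on level $j$, such that $\ell_\nu(e_\nu)=1$. The numbers $\varphi(\xi,\nu)=|\ell_\nu(e_\xi)|$ are symmetric in $\xi,\nu$ and satisfy:*

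*(a) $\mathbb E\varphi(\xi,\nu)\le2^{j+3}/N$ for $\xi\ne\nu$;*

*(b) if $\varphi(\mu,\nu)\le1/2$ for all distinct $\mu,\nu$ in a set $S$, then $\sum_{\nu\in S}\varphi(\xi,\nu)\le10$ for every $\xi$.*

*Proof.* Level $j$ has $L=\lfloor N/2^{j+1}+1/2\rfloor\ge N/2^{j+2}$ points. Its step $\beta=2^{j+1}\alpha_j$ is uniform on $\mathbb T^d$. Let $M=\lceil L/2\rceil$, and label the first $2M-1$ points of the level as $z_r=z_0+r\beta$, $|r|<M$. Define

$$\ell_\nu(h)=\frac1M\sum_{|r|<M}\Big(1-\frac{|r|}M\Big)h(z_r)\,\overline{e_\nu(z_r)}.$$

Then $\ell_\nu(e_\xi)=e_{\xi-\nu}(z_0)\,F((\xi-\nu)\cdot\beta)$, where

$$F(\theta)=\Big(\frac{\sin\pi M\theta}{M\sin\pi\theta}\Big)^2$$

is the Fejér kernel normalized by $F(0)=1$. For $\xi\neq\nu$, the number $(\xi-\nu)\cdot\beta$ is uniform on $\mathbb T$. Since $\int_{\mathbb T}F=1/M\le2^{j+3}/N$, part (a) follows.

For $|\theta|\le1/(4M)$ we have $F(\theta)\ge\operatorname{sinc}^2(\pi/4)>1/2$. So in (b), the points $\nu\cdot\beta$ with $\nu\in S$ are more than $1/(4M)$ apart on $\mathbb T$. Also $F(\theta)\le\min\{1,(2M\theta)^{-2}\}$ for $|\theta|\le1/2$. Ordering these points on each side of $\xi\cdot\beta$ bounds the sum by $2\big(1+\sum_{r\ge1}\min\{1,4/r^2\}\big)<10$. ∎

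We now process the levels in order. The *state* before level $j$ is determined by $\alpha_0,\dots,\alpha_{j-1}$ and consists of:

- a set $\Lambda_j\subset\Lambda$ of unresolved frequencies;
- a sampling operator $A_j$ into $\mathcal T(\Lambda\setminus\Lambda_j)$, using only earlier levels, with $A_je_\nu=e_\nu$ for all $\nu\in\Lambda\setminus\Lambda_j$.

Initially $\Lambda_0=\Lambda$ and $A_0=0$. Call $\xi$ *live* if $\xi\in\Lambda_j$ or $\xi\notin\Lambda$. For live $\xi$, put

$$\psi_\xi=e_\xi-A_je_\xi,\qquad a_\xi=\|\psi_\xi\|_W=1+\|A_je_\xi\|_W.$$

The *load* of the state is

$$u_j=\frac{2^{j+3}}N\sum_{\mu\in\Lambda_j}a_\mu^2.$$

Let $\mathbb E_j$ denote expectation conditional on $\alpha_0,\dots,\alpha_{j-1}$. The next lemma shows that one level squares the load, up to a constant.

**Lemma 7.** *For $j\le j_*$, the next state can be chosen so that its norms $a'_\xi$ and its load satisfy*

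$$\mathbb E_j(a'_\xi)^2\le(1+44u_j)\,a_\xi^2\quad(\xi\notin\Lambda),\qquad\mathbb E_ju_{j+1}\le168\,u_j^2.$$

*Proof.* Take $\ell_\nu$ and $\varphi$ from Lemma 6, and write $u=u_j$. For $U\subset\Lambda_j$, $\zeta\in\mathbb Z^d$ and live $\xi$, define

$$H_U(\zeta)=\sum_{\nu\in U\setminus\{\zeta\}}a_\nu\,\varphi(\zeta,\nu),\qquad c_\xi(U)=\sum_\zeta|\hat\psi_\xi(\zeta)|\,H_U(\zeta).$$

If $\nu\in\Lambda_j$, then $\hat\psi_\xi(\nu)=\mathbf 1\{\xi=\nu\}$, because $A_j$ maps into $\mathcal T(\Lambda\setminus\Lambda_j)$. Expanding $\psi_\xi$ in characters therefore gives

$$\sum_{\nu\in U}a_\nu\,\big|\ell_\nu(\psi_\xi)-\mathbf 1\{\xi=\nu\}\big|\le c_\xi(U).\tag{8}$$

*Step 1: choosing the frequencies to resolve.* Let

$$S=\{\mu\in\Lambda_j:c_\mu(\Lambda_j)\le a_\mu/2\},\qquad\Lambda_{j+1}=\Lambda_j\setminus S.$$

By Lemma 6(a) and $a_\nu\le a_\nu^2$, we have $\mathbb E_jH_{\Lambda_j}(\zeta)\le u$. Together with Markov's inequality, this gives

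$$\mathbb E_jc_\xi(S)\le\mathbb E_jc_\xi(\Lambda_j)\le ua_\xi,\qquad\mathbb P_j(\mu\notin S)\le2u\quad(\mu\in\Lambda_j).\tag{9}$$

*Step 2: a second moment bound.* Let $\mu,\nu\in S$ be distinct. The term $\zeta=\mu$ of $c_\mu(\Lambda_j)$ shows that $a_\nu\varphi(\mu,\nu)\le a_\mu/2$. Exchanging $\mu$ and $\nu$ and multiplying the two inequalities gives $\varphi(\mu,\nu)\le1/2$. Thus Lemma 6(b) applies to $S$, and Cauchy–Schwarz yields

$$H_S(\zeta)^2\le10\sum_{\nu\in\Lambda_j\setminus\{\zeta\}}a_\nu^2\,\varphi(\zeta,\nu).$$

The right side no longer involves $S$, and its conditional mean is at most $10u$. The coefficients $\hat\psi_\xi(\zeta)$ are fixed under $\mathbb E_j$, so Minkowski's inequality gives

$$\mathbb E_jc_\xi(S)^2\le10u\,a_\xi^2.\tag{10}$$

*Step 3: elimination.* Let $G=(\ell_\nu(\psi_\mu))_{\nu,\mu\in S}$, and equip $\mathbb C^S$ with the norm $\|z\|_*=\sum_\nu a_\nu|z_\nu|$. By (8) and the definition of $S$,

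$$\|(G-I)z\|_*\le\sum_{\mu\in S}|z_\mu|\,c_\mu(S)\le\tfrac12\|z\|_*.$$

So $G$ is invertible and $\|G^{-1}z\|_*\le2\|z\|_*$. Define

$$A_{j+1}h=A_jh+\sum_{\mu\in S}z_\mu(h)\,\psi_\mu,\qquad z(h)=G^{-1}\big(\ell_\nu(h-A_jh)\big)_{\nu\in S}.$$

This is a sampling operator into $\mathcal T(\Lambda\setminus\Lambda_{j+1})$ that uses levels $0,\dots,j$. It fixes $e_\nu$ for $\nu\in\Lambda\setminus\Lambda_j$, since then $z(e_\nu)=0$. It fixes $e_\mu$ for $\mu\in S$, since then $z(e_\mu)$ is the $\mu$th unit vector. For live $\xi\notin S$, (8) gives

$$a'_\xi\le a_\xi+\|z(e_\xi)\|_*\le a_\xi+2c_\xi(S).\tag{11}$$

*Step 4: the two estimates.* For $\xi\notin\Lambda$, squaring (11) and using (9) and (10) gives $\mathbb E_j(a'_\xi)^2\le(1+4u+40u)a_\xi^2$. For $\mu\in\Lambda_j$, the same inequalities give

$$\mathbb E_j\big[\mathbf 1\{\mu\notin S\}(a'_\mu)^2\big]\le2a_\mu^2\,\mathbb P_j(\mu\notin S)+8\,\mathbb E_jc_\mu(S)^2\le84u\,a_\mu^2.$$

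Sum over $\mu\in\Lambda_j$ and multiply by $2^{j+4}/N$. ∎

**Proof of Lemma 2.** If $m=0$, take $A=0$. Otherwise let $\delta=u_0=8m/N$, so that $88\delta\le1$. Apply Lemma 7 for $j=0,\dots,j_*$, stopping as soon as a state has $u_j>\delta2^{-j}$. Let $A$ be the last operator constructed.

If $u_j\le\delta2^{-j}$, then Markov's inequality gives

$$\mathbb P_j\big(u_{j+1}>\delta2^{-j-1}\big)\le336\,\delta2^{-j}.$$

So with probability at least $1-672\delta\ge1-C_0m/N$, we have $u_j\le\delta2^{-j}$ for all $j\le j_*+1$. On this event,

$$|\Lambda_{j_*+1}|\le N2^{-j_*-4}\,u_{j_*+1}<1.$$

No frequency remains unresolved, which proves (a).

Level $j$ is used only when $u_j\le\delta2^{-j}$. Hence, for $\xi\notin\Lambda$,

$$\mathbb E\|e_\xi-Ae_\xi\|_W^2\le\prod_{j\ge0}(1+44\,\delta2^{-j})\le e^{88\delta}\le1+176\delta.$$

This proves (b). ∎

## Appendix B. Proof of Theorem 1

For a kernel (6), write $\tau(\Lambda)=\sum_{\xi\notin\Lambda}p_\xi$.

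**Lemma 8.** *Let $|\Lambda|=m$ and $\eta\in(0,1)$. With probability at least $1-\eta/2-C_0m/N$,*

$$\sup_xs_{X_N}^2(x)\le\tau(\Lambda)+\frac{2C_0m}{\eta N}\big(\tau(\Lambda)+\sigma^2\big).$$

*Proof.* We may assume $N\ge C_0m$. Take $Ah=\sum_th(x_t)w_t$ from Lemma 2, and let $a_\xi=\|e_\xi-Ae_\xi\|_W$ for $\xi\notin\Lambda$. Use the weights $w_t(x)$ in (3). On the event in Lemma 2(a), the first term of (3) equals

$$\sum_\xi p_\xi\,|e_\xi(x)-Ae_\xi(x)|^2\le\sum_{\xi\notin\Lambda}p_\xi a_\xi^2.$$

To bound the second term, let $\operatorname{avg}_R$ denote the average over $\xi\in\{-R,\dots,R\}^d\setminus\Lambda$. Almost surely the points $x_t$ are distinct, and then $\operatorname{avg}_Re_\xi(x_t-x_{t'})\to0$ for $t\ne t'$. Also $|Ae_\xi(x)|^2\le(a_\xi-1)^2\le a_\xi^2-1$. Therefore, for every $x$,

$$\sum_t|w_t(x)|^2=\lim_{R\to\infty}\operatorname{avg}_R|Ae_\xi(x)|^2\le Z:=\liminf_{R\to\infty}\operatorname{avg}_R(a_\xi^2-1).$$

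By Fatou's lemma and Lemma 2(b), $\mathbb EZ\le C_0m/N$. On the event in Lemma 2(a), we thus have $\sup_xs_{X_N}^2(x)\le\tau(\Lambda)+Y$, where

$$Y=\sum_{\xi\notin\Lambda}p_\xi(a_\xi^2-1)+\sigma^2Z\ge0,\qquad\mathbb EY\le\frac{C_0m}N\big(\tau(\Lambda)+\sigma^2\big).$$

Apply Markov's inequality to $Y$. ∎

The next lemma is a version of the lower bounds of Micchelli and Wahba (1981) and Opper and Vivarelli (1999). We state it for both domains.

**Lemma 9.** *Let $\rho$ be the uniform probability measure on $\mathcal X$, and let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $k$ on $L_2(\rho)$. Let $(\chi_\nu)$ be orthonormal in $L_2(\rho)$, and let $f_\nu\in\mathcal H_k$ be nonzero. For $\lambda>0$, put*

$$Q(\lambda)=\sum_\nu\frac{|\langle f_\nu,\chi_\nu\rangle_{L_2}|^2}{\|f_\nu\|_k^2+\|f_\nu\|_\infty^2/\lambda}.$$

*Then $V_n\ge\sum_{i>n}\kappa_i\ge Q(\lambda)-n\lambda$. If $\sigma>0$, then also $V_n\ge Q(\sigma^2/n)$.*

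*Proof.* Let $k'$ be a kernel with integral operator $T'$. Then

$$\int k'(x,x)\,d\rho=\operatorname{tr}T'\ge\sum_\nu\langle T'\chi_\nu,\chi_\nu\rangle_{L_2}=\sum_\nu\sup_{f\ne0}\frac{|\langle f,\chi_\nu\rangle_{L_2}|^2}{\|f\|_{k'}^2}.\tag{12}$$

Fix an $n$-point design $X$. Its posterior covariance $k_X$ is a kernel with diagonal $s_X^2$, and $k-k_X$ has rank at most $n$. By Weyl's inequalities, $\int s_X^2\,d\rho\ge\sum_{i>n}\kappa_i$. This gives the first bound.

Next apply (12) to the reproducing kernel of the squared norm $\|f\|_k^2+\|f\|_{L_2}^2/\lambda$. Its eigenvalues are $\kappa_i\lambda/(\kappa_i+\lambda)\le\min\{\kappa_i,\lambda\}$. Hence $Q(\lambda)\le n\lambda+\sum_{i>n}\kappa_i$.

Finally, for $\sigma>0$, the kernel $k_X$ reproduces the squared norm $\|f\|_k^2+\sigma^{-2}\sum_t|f(x_t)|^2$. This is at most $\|f\|_k^2+n\sigma^{-2}\|f\|_\infty^2$. Applying (12) to $k_X$ gives the last bound. ∎

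**Lemma 10.** *For every kernel (6) and every $\gamma\in(0,1)$, there is a set $\Lambda$ with $|\Lambda|\le2n$ and*

$$(1+\gamma)\,\tau(\Lambda)+\frac{\gamma\sigma^2|\Lambda|}{2n}\le(1+\gamma)^2\,V_n(k,\sigma).\tag{13}$$

*Proof.* Put $\lambda=\sigma^2/n$. Suppose first that $\sigma>0$ and that $\Lambda=\{\nu:p_\nu>\gamma\lambda\}$ has at most $2n$ elements. Let $p'_\nu=p_\nu\lambda/(p_\nu+\lambda)$. Lemma 9, with $f_\nu=\chi_\nu=e_\nu$ for $p_\nu>0$, gives $V_n\ge\sum_\nu p'_\nu$. Outside $\Lambda$ we have $p_\nu\le(1+\gamma)p'_\nu$. On $\Lambda$ we have $p'_\nu\ge\gamma\lambda/2$. These inequalities imply (13).

In the remaining case, let $\Lambda$ index the $2n$ largest $p_\nu$. Each of these is at least $\gamma\lambda$. The $p_\nu$ are the eigenvalues of $k$, so Lemma 9 gives $V_n\ge\tau(\Lambda)+n\gamma\lambda$. This again implies (13). ∎

**Proof of Theorem 1.** Let $\gamma=\varepsilon/3$ and $N\ge4C_0n/(\gamma\eta)$. Apply Lemma 8 to the set in Lemma 10. The failure probability is at most $\eta/2+2C_0n/N\le\eta$. Since $2C_0/(\eta N)\le\gamma/(2n)$ and $m\le2n$, the bound of Lemma 8 is at most the left side of (13). Finally, $(1+\gamma)^2\le1+\varepsilon$. ∎

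## Appendix C. Proof of Theorem 3

Adding a constant to $f$ does not change the regret of a point, so we remove the constant frequency. Let $k^\circ=k-p_0$ and $V_n^\circ=V_n(k^\circ,\sigma)$. The space $\mathcal H_{k^\circ}$ is the subspace of mean-zero functions in $\mathcal H_k$.

**Lemma 11.** $r_n^*(k,\sigma,B)\ge\frac B2\sqrt{V_n^\circ}$.

*Proof.* We use the classical zero-answer argument (Novak, 1988). Answer every query of a deterministic algorithm with zero, and let $X$ and $\hat x$ be its queries and its output. By (5) applied to $k^\circ$, there is a pair $(f,g)$ obeying (2) that produces these answers, with $f$ of mean zero and $\max f\ge B\sqrt{V_n^\circ}$. The pair $(-f,-g)$ produces the same answers. The two regrets add up to $\max f-\min f$, which is at least $\max f$ because $\min f\le0$. ∎

**Proof of Theorem 3.** Let $\gamma=1/6$ and $N\ge8C_0n/(\gamma\eta)$. Let $\Lambda^\circ$ be the set given by Lemma 10 for $k^\circ$.

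If $\Lambda^\circ$ is empty, then (13) gives $k^\circ(x,x)\le(1+\gamma)^2V_n^\circ$. Every admissible $f$ differs from its mean by at most $B\sqrt{k^\circ(x,x)}$. So every point has regret at most $2(1+\gamma)B\sqrt{V_n^\circ}$.

Otherwise apply Lemma 8 to $k$ with $\Lambda=\Lambda^\circ\cup\{0\}$. The tail of $k$ outside $\Lambda$ equals the tail of $k^\circ$ outside $\Lambda^\circ$. Also $|\Lambda|\le2|\Lambda^\circ|$, which is offset by our doubling of $N$. As in the proof of Theorem 1, with probability at least $1-\eta$,

$$\sup_xs_{X_N}^2(x)\le(1+\gamma)^2V_n^\circ.$$

By (4), the maximizer of $\hat f_{X_N}$ then has regret at most $2(1+\gamma)B\sqrt{V_n^\circ}$.

In both cases, Lemma 11 bounds the regret by $4(1+\gamma)r_n^*\le5r_n^*$. ∎

## Appendix D. Proof of Theorem 4

We bound the cosine-transformed kernel above by a periodic kernel with spectrum $P$, bound $V_n$ below in terms of a sequence $q$, and compare $P$ with $q$.

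Let $D=210d$. For $b\ge0$, define

$$P_b(j)=\min\Big\{\frac1{\max(1,|j|)},\ \frac{b^{2|j|}}{(|j|!)^2}\Big\}\quad(j\in\mathbb Z),\qquad q_b(j)=\frac{\min\{1,\,b/(35j)\}^{Dj}}{\max(b,1)}\quad(j\ge0),$$

with $P_b(0)=1$ and $q_b(0)=1/\max(b,1)$. Note that $q_b$ is nonincreasing. Put

$$P_\nu=4^d\int\prod_lP_{b_l}(\nu_l)\,d\Gamma(b)\quad(\nu\in\mathbb Z^d),\qquad q_\nu=\int\prod_lq_{b_l}(\nu_l)\,d\Gamma(b)\quad(\nu\in\mathbb N_0^d).$$

Finally, let $\Phi_P(\lambda)=\sum_\nu\min(P_\nu,\lambda)$ and $\Phi_q(\lambda)=\sum_\nu\min(q_\nu,\lambda)$.

For $b>0$, the RKHS of $\operatorname{sinc}(b(x-y))$ on $[-1,1]$ consists of the functions

$$f(x)=\frac1{2b}\int_{-b}^bh(z)e^{\mathrm izx}\,dz,\qquad\|f\|_b^2=\frac1{2b}\int_{-b}^b|h(z)|^2\,dz.\tag{14}$$

**Lemma 12.** *If $P$ is summable, then $k(\cos2\pi x,\cos2\pi y)\preceq\sum_\nu P_\nu e_\nu(x-y)$ on $\mathbb T^d$.*

*Proof.* The order $\preceq$ is preserved by tensor products and by integration. So it suffices to treat one factor, which is trivial for $b=0$.

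For $b>0$ and $f$ as in (14), let $c_j$ be the Fourier coefficients of $f(\cos2\pi x)$. The Jacobi–Anger expansion gives

$$c_j=\frac{\mathrm i^{|j|}}{2b}\int_{-b}^bh(z)J_{|j|}(z)\,dz.$$

We use two facts about the Bessel functions $J_j$ (Olver et al., 2010, §§10.14 and 10.22). First, $|J_j(z)|\le(|z|/2)^j/j!$ for $j\ge0$. Second, $\int_{\mathbb R}J_jJ_{j'}\,dz/|z|=\mathbf 1\{j=j'\}/j$ for $j,j'\ge1$. For indices of opposite parity, the latter holds because the integrand is odd.

The first fact gives $|c_j|\le\|f\|_b\,(b/2)^{|j|}/|j|!$. The second, with Bessel's inequality applied to $h(z)\sqrt{|z|}$, gives $\sum_{j\ge1}j|c_j|^2\le\|f\|_b^2/2$. Therefore

$$\sum_j\frac{|c_j|^2}{P_b(j)}\le\sum_j\max(1,|j|)\,|c_j|^2+\|f\|_b^2\sum_j4^{-|j|}\le4\|f\|_b^2.$$

A contractive inclusion of one RKHS in another implies domination of the kernels (Aronszajn, 1950). So the transformed factor is dominated by $4\sum_jP_b(j)e_j(x-y)$. ∎

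**Lemma 13.** *For all $n\ge1$ and $\lambda>0$, we have $\Phi_q(\lambda)\le C_d(V_n+n\lambda)$. If $\sigma>0$, then $\Phi_q(\sigma^2/n)\le C_dV_n$.*

*Proof.* Whenever $q_b(j)>0$, we construct a function $f_{b,j}$ with

$$\sup_{|x|\le1}|f_{b,j}(x)-e^{\mathrm i\pi jx}|\le\frac1{3d},\qquad\|f_{b,j}\|_b^2\le\frac{6d}{q_b(j)}.\tag{15}$$

For $b=0$, only $j=0$ occurs, and we take the constant $1$. For $b>0$, put $b'=\min(b,1)/(6d)$ and $\phi(x)=\operatorname{sinc}(b'x)$. Then $|\phi|\le1$ and $|\phi-1|\le1/(6d)$ on $[-1,1]$. By (14), for $|z|\le b/2$ the function $\phi(x)e^{\mathrm izx}$ has squared norm $b/b'=6d\max(b,1)$. If $\pi j\le b/2$, we can therefore take $f_{b,j}(x)=\phi(x)e^{\mathrm i\pi jx}$.

If $\pi j>b/2$, we extrapolate in frequency. Let $K=Dj/2$ and $z_r=-b/2+rb/K$ for $0\le r\le K$. Let $L_r$ be the Lagrange basis polynomials for these nodes. Since $|\pi j-z_r|\le2\pi j$, the interpolation remainder formula gives, for $|x|\le1$,

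$$\Big|e^{\mathrm i\pi jx}-\sum_rL_r(\pi j)e^{\mathrm iz_rx}\Big|\le\frac{(2\pi j)^{K+1}}{(K+1)!}\le\Big(\frac{35}D\Big)^{K+1}\le\frac1{6d}.$$

Here we used $4e\pi<35$. Moreover,

$$\sum_r|L_r(\pi j)|\le\Big(\frac{2\pi jK}b\Big)^K\sum_r\frac1{r!\,(K-r)!}\le\Big(\frac{35j}b\Big)^K.$$

So $f_{b,j}(x)=\phi(x)\sum_rL_r(\pi j)e^{\mathrm iz_rx}$ satisfies (15).

Now let $q_\nu>0$, and define

$$f_\nu(x)=\frac1{q_\nu}\int\prod_l\big[q_{b_l}(\nu_l)\,f_{b_l,\nu_l}(x^{(l)})\big]\,d\Gamma(b).$$

The functions $\chi_\nu(x)=e^{\mathrm i\pi\nu\cdot x}$ are orthonormal on the cube. Since $f_\nu$ is an average of tensor products, (15) gives

$$\|f_\nu-\chi_\nu\|_\infty\le\Big(1+\frac1{3d}\Big)^d-1\le\frac12.$$

For a mixture $k=\int k_b\,d\Gamma$, we have $\|\int h_b\,d\Gamma\|_k^2\le\int\|h_b\|_{k_b}^2\,d\Gamma$. This follows by applying Cauchy–Schwarz to finite linear combinations of point evaluations. Hence $\|f_\nu\|_k^2\le(6d)^d/q_\nu$. With these test functions, $\Phi_q(\lambda)\le C_dQ(\lambda)$, and Lemma 9 gives both claims. ∎

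**Lemma 14.** *For $\lambda>0$, we have $\Phi_P(\lambda)\le C_d\sum_{i\ge0}(i+1)^{d-1}\Phi_q(2^{-i}\lambda)$.*

*Proof.* We first show that, with $j'=\lfloor|j|/D\rfloor$,

$$P_b(j)\le70\sum_{r\ge0}2^r\,q_b\big(2^r(j'+1)-1\big).\tag{16}$$

If $35j'\le b$, take the largest $r$ with $2^r(j'+1)-1\le b/35$. At this index, $q_b$ equals $1/\max(b,1)$. By maximality, $2^{r+1}(j'+1)>\max(b,1)/35$. So the right side of (16) is at least $1/(j'+1)\ge P_b(j)$.

If $35j'>b$, then $j'\ge1$ and $|j|\ge Dj'\ge210j'$. Hence

$$P_b(j)\le\Big(\frac{eb}{|j|}\Big)^{2|j|}\le4^{-|j|}\Big(\frac b{35j'}\Big)^{Dj'}\le q_b(j'),$$

which is the term $r=0$. This proves (16).

Multiply (16) over the coordinates and integrate against $\Gamma$. With $\nu'_l=\lfloor|\nu_l|/D\rfloor$ and $|r|=\sum_lr_l$, we get

$$P_\nu\le C_d\sum_{r\in\mathbb N_0^d}2^{|r|}\,q_{\iota(r,\nu')},$$

where $\iota(r,\nu')$ is the top corner of the integer box $\prod_l[2^{r_l}\nu'_l,\ 2^{r_l}(\nu'_l+1)-1]$. This box has $2^{|r|}$ points, and $q$ is nonincreasing in each coordinate. Therefore

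$$\min\big(2^{|r|}q_{\iota(r,\nu')},\lambda\big)\le\sum_{\mu\text{ in the box}}\min\big(q_\mu,2^{-|r|}\lambda\big).$$

For fixed $r$, the boxes tile $\mathbb N_0^d$ as $\nu'$ varies. Each $\nu'$ arises from at most $(2D)^d$ vectors $\nu$. Since $\min(\cdot,\lambda)$ is subadditive, we obtain $\Phi_P(\lambda)\le C_d\sum_r\Phi_q(2^{-|r|}\lambda)$. At most $(i+1)^{d-1}$ vectors $r$ have $|r|=i$. ∎

**Proof of Theorem 4.** We may assume $\overline V_n<\infty$. Bound the $i$th term in Lemma 14 by the first part of Lemma 13, with budget $2^{\lfloor i/2\rfloor}n$. This gives

$$\Phi_P(\lambda)\le C_d(\overline V_n+n\lambda)\qquad\text{for all }\lambda>0.\tag{17}$$

In particular $P$ is summable, since it is bounded. If $\sigma>0$, the second part of Lemma 13, with budget $2^in$, gives $\Phi_P(\sigma^2/n)\le C_d\overline V_n$.

Set $\lambda=\max(\overline V_n,\sigma^2)/n$ and $\Lambda=\{\nu:P_\nu>\lambda\}$. If $\lambda>0$, the two bounds give

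$$\lambda|\Lambda|+\sum_{\nu\notin\Lambda}P_\nu=\Phi_P(\lambda)\le C_d\overline V_n.$$

Consequently,

$$|\Lambda|\le C_dn,\qquad\sum_{\nu\notin\Lambda}P_\nu\le C_d\overline V_n,\qquad\frac{\sigma^2|\Lambda|}n\le C_d\overline V_n.$$

If $\lambda=0$, the same three inequalities hold. The first follows by dividing (17) by its argument and letting the argument tend to zero, and the other two are trivial.

Apply Lemma 8 to the periodic kernel with spectrum $P$. For $N\ge C_dn/\eta$, its maximum posterior variance on $X_N$ is at most $C_d\overline V_n$ with probability at least $1-\eta$. By Lemma 12 and the monotonicity of (3), the same bound holds for $s^2_{\widetilde X_N}(\cos2\pi x)$ at every $x\in\mathbb T^d$. The cosine map is onto the cube, which proves the main claim. The last assertion follows from $\overline V_n\le\omega(n)\sum_i(i+1)^{d-1}\theta^i$. ∎

## Appendix E. Proof of Theorem 5

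*(a)* Let $X$ have $N$ points. By Dirichlet's simultaneous approximation theorem, there is $\nu\in\mathbb Z^d\setminus\{0\}$ with $|\sin(2\pi\nu\cdot x_t)|\le\sigma/\sqrt N$ for all $t$. Take $k(x,y)=\cos(2\pi\nu\cdot(x-y))$.

The function $f(x)=\sin(2\pi\nu\cdot x)$ has $\|f\|_k=1$ and maximum $1$. The vector $g_t=-f(x_t)/\sigma$ has norm at most $1$. Applying (5) to $(f,g)/\sqrt2$ gives $\sup_xs_X^2(x)\ge1/2$.

On the other hand, take two points at which $\nu\cdot x$ equals $0$ and $1/4$. In (3), the weights $(\cos2\pi\nu\cdot x,\ \sin2\pi\nu\cdot x)$ make the first term vanish and have norm $1$. Hence $V_2\le\sigma^2$.

*(b)* Let $L=\lceil2N/\log N\rceil$, and let $\|\cdot\|_{\mathbb T}$ denote the distance to the nearest integer. For a positive integer $R$, define

$$k(x,y)=\max\big\{0,\ 1-2L\,\|R(x^{(1)}-y^{(1)})\|_{\mathbb T}\big\}.$$

This is a kernel of the form (6), because the triangle function is a multiple of the autocorrelation of the indicator of an arc.

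Choose $n$ points whose values $Rx^{(1)}$ are equally spaced on $\mathbb T$. Putting weight one on the nearest of them in (3) gives $V_n(k,0)\le2L/n$. For large $N$, this is at most $5N/(n\log N)$.

Divide $\mathbb T$ into $L$ equal arcs. Suppose that one of them contains none of the values $Rx_t^{(1)}$, and choose $x$ with $Rx^{(1)}$ at its midpoint. Then $k(x,x_t)=0$ for all $t$, so $s_X^2(x)=1$. It remains to show that an empty arc is likely.

For $N$ independent uniform values, the number $Z$ of empty arcs has mean $L(1-1/L)^N=N^{1/2-o(1)}$. The emptiness indicators are pairwise negatively correlated, so Chebyshev's inequality gives $\mathbb P(Z=0)\le1/\mathbb EZ$. This is below $0.005$ for large $N$.

Finally, the law of $(Rx_t^{(1)})_{t\le N}$ tends to the uniform law on $\mathbb T^N$ in total variation as $R\to\infty$. Indeed, its density at each point is a Riemann sum of the original density with mesh $1/R$. These sums converge uniformly to $1$ if the original density is continuous, and the general case follows by approximation in $L_1$. Choose $R$ so that the total variation distance is below $0.005$. ∎
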